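# The Exact Yield of Embarrassingly Parallel MCMC and the Critical Number of Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Embarrassingly parallel MCMC collects $N$ draws from each of $m$ subset posteriors $f_1,\dots,f_m$ and uses them in place of draws from the full posterior $f_*\propto\prod_i f_i$. We determine how many full-posterior draws they are worth. For a fixed number of $\beta$-smooth positive densities on $[0,1]^p$ with $\beta>p/2$, the answer is asymptotically
$$NR,\qquad R=\Big(\max_\theta\sum_{i=1}^m \frac{f_*(\theta)}{f_i(\theta)}\Big)^{-1}.$$
Below this number, a one-stage blockwise rule produces draws whose joint law is close in total variation to that of independent full-posterior draws. Above it, the locally worst-case error of every rule tends to one. Rules that resample independently from an estimated density attain no positive fraction of it. The constants in our error bound do not depend on $m$. With $m\asymp N^\alpha$ machines, the yield $NR$ remains uniformly attainable if and only if $\alpha<(2\beta-p)/(2\beta+p)$.

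## 1 Introduction

When a data set is too large for one Markov chain, it can be divided into subsets $X^{(1)},\dots,X^{(m)}$ that are sampled on separate machines. Given a prior $\pi$ and conditionally independent subsets, the subset posteriors and the full posterior are
$$f_i(\theta)\propto\pi(\theta)^{1/m}\,\mathsf p(X^{(i)}\mid\theta),\qquad f_*(\theta)=\frac1Z\prod_{i=1}^m f_i(\theta).$$
Embarrassingly parallel MCMC (EP-MCMC) then applies a combining rule to the subset draws. Its output is meant to replace a sample from $f_*$.

Combining rules fall into three groups. The first averages draws or measures [2, 3], and relies on approximate normality or on large subsets. The second consists of fusion methods [4, 5], which target $f_*$ itself but need derivatives of the subset densities at new points. The third uses only the draws and makes no parametric assumption. It includes kernel methods [6, 7], the partition tree algorithm PART of Wang, Guo, Heller and Dunson [1], and Product Monte Carlo [8], which estimates expectations under $f_*$.

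The guarantees for the third group concern a single density or expectation. In [1], the $L^1$ error of the subset estimates is multiplied by $2m(2D)^{m-1}/Z$ under one-stage aggregation and by $(4C_0D)^{\log_2m+1}$ under pairwise aggregation, where $C_0$ and $D$ depend on the posteriors. Such bounds leave two questions open. How many of the output draws can be treated as independent draws from $f_*$? How many machines can be used before that number collapses?

In this article, we answer both questions. The number of draws is $NR$, with $R$ as in the abstract, and the critical number of machines is $N^{(2\beta-p)/(2\beta+p)}$ up to logarithmic factors. In our rule, each machine converts its draws into a Gaussian observation of its *log* density. These observations are added, and the sum is converted back into draws. Each conversion has exponentially small error and involves a fixed number of parameters, which makes the analysis uniform in $m$.

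Our criterion is Le Cam's deficiency [9], which is also used in sample amplification [10]. The closest theory is the asymptotic equivalence of univariate density estimation and Gaussian white noise for $\beta>1/2$ [11, 12], together with its failure at $\beta=1/2$ [13]. For $p=1$ and fixed $m$, that theory and a comparison of Fisher informations predict the value $R$. It does not describe the dependence on $m$. The device of constructing a signed kernel and keeping its positive part comes from Lou, Bresler and Pananjady [14]. Our signed kernel uses Bargmann's reproducing formula [15].

Section 2 describes the rule. Section 3 states the upper and lower bounds, and Section 4 evaluates $R$ in examples. Proofs are in the appendices.

## 2 Method

As in the theory of [1], the parameter space is $\Omega=[0,1]^p$, and machine $i$ holds $N$ independent draws from $f_i$. The rule has two settings: a polynomial degree $\ell$ and a slack $\delta\in(0,1/9)$. We write $\mathrm{PP}(\lambda)$ for the Poisson process with intensity $\lambda$. For complex vectors, $z\cdot w=\sum_jz_jw_j$.

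### 2.1 Space Partitioning

All machines divide $\Omega$ into the same $K=J^p$ congruent cubes, called blocks, where
$$J=\big\lfloor (N/(m\log^2N))^{1/p}\big\rfloor .$$
When working in a block we rescale it to the unit cube. Let $\phi=(\phi_1,\dots,\phi_d)$ be an orthonormal basis of the polynomials of degree at most $\ell$ on the unit cube, with $\phi_1=1$. Let $\Pi g=(\int\phi g)\cdot\phi$ be the orthogonal projection onto them.

### 2.2 Encoding and Decoding

For $a>0$ put $b=(1-\delta)a$. Let $\omega$ be the probability measure on $\mathbb C^d$ with density proportional to $e^{-a|z|^2}$. Let
$$\mathcal D=\{s+\mathrm it:\ s\in\mathbb R^d,\ |s|\le\rho,\ t\in[-\tau,\tau]^d\},$$
where the small constants $\rho\le\tau$ depend only on $p,\ell,\delta$ and are fixed in Appendix A. Both conversions use a kernel of the form
$$\kappa(x,y)=\int_{\mathcal D}M_{\bar z}(x)\,Q_z(y)\,\omega(dz).\tag{1}$$
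It is real by conjugation symmetry. Given the input $x$, the output is drawn from the law proportional to $\kappa^+(x,y)\,\nu(dy)$, or from $\nu$ if this measure vanishes. The ingredients $M,Q,\nu$ are as follows.

**Encoder** $\mathrm{Enc}_a$. The input $x$ is a finite point set and the output $y$ is a vector. With $v(z)=\int\phi\log(1+z\cdot\phi)$, take
$$M_z(x)=e^{-az_1}\prod_{\theta\in x}(1+z\cdot\phi(\theta)),\qquad Q_z(y)=e^{b\,v(z)\cdot y-b\,v(z)\cdot v(z)/2},\qquad \nu=\mathcal N(0,I/b).$$

**Decoder** $\mathrm{Dec}_a$. The input $x$ is a vector and the output $y$ is a finite point set. Take
$$M_z(x)=e^{az\cdot x-az\cdot z/2},\qquad Q_z(y)=e^{-b\int(e^{z\cdot\phi}-1)}\prod_{\theta\in y}e^{z\cdot\phi(\theta)},\qquad \nu=\mathrm{PP}(b).$$

### 2.3 Log-Density Aggregation

**Algorithm 1** (producing $k$ draws).

*On machine $i$:*

1. Generate independent Poisson numbers with means $\delta N$ and $n=(1-2\delta)N$. Use that many draws as a pilot sample and as a disjoint working sample.
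2. In each block, let $\hat f_i$ be $K/(\delta N)$ times the pilot count, and let $a_i=n\hat f_i/K$.
3. For each block, send $a_i$ and $W_i=\mathrm{Enc}_{a_i}(\text{working points in the block})+(\log\hat f_i)e_1$.

*At the center:*

4. In each block, put $W=\sum_iW_i$, $\ a=(1-\delta)/\sum_ia_i^{-1}$ and $b_*=(1-\delta)^2a$.
5. In each block, generate $\xi\sim\mathcal N(0,I/a)$ and put
$$W'=W+\sqrt{(1-\delta)/\delta}\;\xi,\qquad W''=W-\sqrt{\delta/(1-\delta)}\;\xi .$$
6. Let $\gamma$ be the minimum of $b_*e^{-W'\cdot\phi(\theta)}$ over all blocks and all $\theta$.
7. In each block, generate the points $\mathrm{Dec}_{(1-\delta)a}(W''-W')$. Keep each point $\theta$ independently with probability $\gamma e^{W'\cdot\phi(\theta)}/b_*$.
8. Pool the kept points, order them at random, and return the first $k$.

If any step cannot be carried out, the algorithm returns arbitrary points. Step 5 is the standard splitting of a Gaussian observation into two independent ones.

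## 3 Theory

Let $\|g\|_\beta$ be the Hölder norm on $\Omega$. It controls the derivatives of order at most $\lceil\beta\rceil-1$ and the Hölder seminorm, with exponent $\beta-\lceil\beta\rceil+1$, of the highest ones. Fix $\beta,L>0$. For $m\ge2$, let $\mathcal F_m$ be the set of tuples of densities $f=(f_1,\dots,f_m)$ with $\|\log f_i\|_\beta\le L$ for every $i$.

A *rule* is any randomized map from the $mN$ subset draws to points $Y_1,\dots,Y_k$. Its error is
$$\mathcal E(f)=\mathrm{TV}\big(\mathrm{Law}_f(Y_1,\dots,Y_k),\ f_*^{\otimes k}\big),$$
where the law includes the randomness of the subset draws. When $\mathcal E(f)$ is small, every statistic of the output, including its Monte Carlo standard error, behaves as it would under exact independent sampling from $f_*$. Define
$$H=\sum_{i=1}^m\frac1{f_i},\qquad S=f_*H,\qquad R(f)=\frac1{\max_\Omega S}.$$
By the Cauchy–Schwarz inequality,
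$$\frac1{R(f)}\ge\int f_*S=\sum_i\int\frac{f_*^2}{f_i}\ge m.\tag{2}$$

### 3.1 Error of the aggregation

We first describe the two conversions.

**Proposition 1.** *There are $\eta,c,C>0$, depending only on $p,\ell,\delta$, such that the following hold for every $a>0$, with $b=(1-\delta)a$.*

*(a) If $x\sim\mathrm{PP}(a(1+g))$ and $\|g\|_\infty\le\eta$, then the law of $\mathrm{Enc}_a(x)$ is within $Ce^{-ca}$ of $\mathcal N(\int\phi\log(1+\Pi g),\,I/b)$ in total variation.*

*(b) If $x\sim\mathcal N(u,I/a)$ and $|u|\le\eta$, then the law of $\mathrm{Dec}_a(x)$ is within $Ce^{-ca}$ of $\mathrm{PP}(be^{u\cdot\phi})$ in total variation.*

**Theorem 1 (Attainable yield).** *Let $\ell\ge\lceil\beta\rceil-1$. There is $C=C(p,\beta,L,\ell,\delta)$ such that, for all $m\ge2$, $N\ge3$, $f\in\mathcal F_m$ and $1\le k\le(1-9\delta)NR(f)$, Algorithm 1 satisfies*
$$\mathcal E(f)\le C\,m\sqrt k\left(\frac{m\log^2N}{N}\right)^{\beta/p}+e^{-\delta^2NR(f)/2}.$$

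The algorithm does not use $L$ or $R(f)$, and one choice of $\ell$ serves all $\beta\le\ell+1$.

### 3.2 Lower bounds

The next two theorems hold for every rule, including pairwise aggregation.

**Theorem 2 (Strong converse).** *Let $N\to\infty$, and let $m$, $k$, $w$ and $f\in\mathcal F_m$ depend on $N$. Fix $\delta>0$. Suppose that $kS\ge(1+\delta)N$ on a cube in $\Omega$ of side $w$, where $Nw^p/m\to\infty$ and $mNw^{p+2\beta}\to\infty$. Then, for every sequence of rules and every $\varepsilon>0$,*
$$\sup\Big\{\mathcal E(f'):\ \max_i\|\log f_i'-\log f_i\|_\beta\le\varepsilon\Big\}\longrightarrow1 .$$
*The hypotheses hold whenever $k\ge(1+2\delta)NR(f)$ and $N/m^{(2\beta+p)/\min(\beta,1)-1}\to\infty$.*

**Theorem 3 (Unavoidable bias).** *There are $c,N_0>0$, depending only on $p,\beta,L$, with the following property. Let $N\ge N_0$ and $1\le k\le N/m$. Put $K_0=N^2/(m^2k)$. If $m\ge\log N$, one may instead put $K_0=(N/m)\log N$. Then for every rule there is $f\in\mathcal F_m$ with $R(f)\ge1/(2m)$ and*
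$$\mathcal E(f)\ge c\min\{1,\ m\sqrt k\,K_0^{-\beta/p}\}.$$

Thus the first term in Theorem 1 is optimal up to logarithms when $k\asymp N/m$. When $m\ge\log N$, it is optimal up to logarithms for every $k\le N/m$.

Independent resampling from an aggregated density, as in PART, cannot achieve a yield proportional to $N$.

**Proposition 2.** *Fix $m$, $f\in\mathcal F_m$ and $r>0$, and let $k\ge rN$. Suppose a rule computes a possibly randomized distribution $\hat f$ and returns $k$ independent draws from it. Then the supremum in Theorem 2 stays bounded away from zero as $N\to\infty$.*

### 3.3 The exact yield and the critical number of machines

Theorems 1 and 2 give the following sharp transition.

**Corollary 1.** *Let $m$ be fixed, $\beta>p/2$ and $k=\lfloor rN\rfloor$ with $r>0$. Let $f$ have $\|\log f_i\|_\beta<\infty$ for all $i$. If $r<R(f)$, then some sequence of rules has error tending to $0$ uniformly on a Hölder neighborhood of $f$. If $r>R(f)$, then the maximal error of every sequence of rules tends to $1$ on every such neighborhood.*

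*Proof.* The function $R$ is continuous in $f$, and $\sqrt N(\log^2N/N)^{\beta/p}\to0$. Apply the two theorems with small $\delta$. ∎

**Corollary 2.** *Let $m\asymp N^\alpha$ with $0\le\alpha<1$. Call $r\in(0,1)$ attainable if, for every sequence $k\to\infty$, some sequence of rules has error tending to zero uniformly over $\{f\in\mathcal F_m:k\le rNR(f)\}$. If*
$$\alpha<\frac{2\beta-p}{2\beta+p},$$
*then every $r\in(0,1)$ is attainable. Otherwise none is.*

*Proof.* The displayed condition says that $m\sqrt{N/m}\,(m/N)^{\beta/p}$ is of the order of a negative power of $N$. If it holds, apply Theorem 1, noting that $k\le N/m$ by (2). If it fails, apply Theorem 3 with $k=\lfloor rN/(2m)\rfloor$ and $K_0\asymp N/m$. ∎

In particular, no positive fraction is attainable when $\beta\le p/2$, even with two machines.

## 4 Examples

### 4.1 General bounds

By (2), $R\le1/m$. Suppose a subset draw takes $1/m$ of the time of a full-data draw. While each machine produces $N$ subset draws, a single machine could then produce $N/m\ge NR$ full-data draws. So in the regime of Theorem 2, no rule that uses only independent subset draws and is valid on a Hölder neighborhood gives an asymptotic speed-up in the production of posterior draws.

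In the other direction, the constants of [1] satisfy $f_*/f_i\le C_0D$ by their definitions. Hence $1/R\le mC_0D$, so the number of draws per machine needed for each output draw is at most linear in $m$, $C_0$ and $D$.

### 4.2 Data generated by the model

With many subsets of fixed size, $R$ depends on the model only through the height of the full posterior. The reason is the identity behind the harmonic mean estimator [16].

**Theorem 4.** *Let $X^{(1)},X^{(2)},\dots$ be independent with density $\mathsf p(\cdot\mid\theta_0)$, in an identifiable model with positive densities indexed by $\Omega$. Suppose that $\|\log\pi\|_\beta<\infty$ and*
$$\sup_x\|\log\mathsf p(x\mid\cdot)-\log\mathsf p(x\mid\theta_0)\|_\beta<\infty.$$
*Then $f\in\mathcal F_m$ for some $L$ independent of $m$, and almost surely*
$$m\,\|f_*\|_\infty\,R(f)\longrightarrow1\qquad(m\to\infty).$$

Consider logistic regression with bounded, nondegenerate covariates, a smooth log prior and an interior $\theta_0$. Theorem 4 applies for every $\beta$, and $\|f_*\|_\infty\asymp m^{p/2}$ by Laplace's approximation. Take $\beta>\max(2,p/2)$ and $N=\lceil(1+\varepsilon)km\|f_*\|_\infty\rceil$. Up to a power of $\log(km)$, the first term in Theorem 1 is of order $m^{1-\beta/2}k^{1/2-\beta/p}$. This $N$ therefore suffices whenever $k,m\to\infty$, at any relative speed. By Theorem 2, once $k$ exceeds a fixed power of $m$, the factor $1+\varepsilon$ cannot be replaced by $1-\varepsilon$ for rules valid on a neighborhood.

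## 5 Conclusion

For smooth subset posteriors, $N$ draws per machine are worth $N/\max_\theta\sum_if_*(\theta)/f_i(\theta)$ full-posterior draws. One stage of aggregation attains this yield up to the critical number of machines.

The results assume independent subset draws and positive densities on a cube, and the constants depend on $p$. We make no claim about the running time of sampling from (1). Open directions include (1) removing the logarithmic gap between Theorems 1 and 3, (2) finding the exact yield when $f_*$ is too narrow for Theorem 2 to apply, and (3) treating dependent draws.

# Supplementary Materials

## Appendix A: Proof of Proposition 1

We need two lemmas. The first will show that the kernel (1) is positive on typical inputs and outputs.

**Lemma 1.** *For each $d$ and $\delta\in(0,1)$ there is $\epsilon>0$ with the following property. Let $B=[-\tau,\tau]^d$. Let $\Phi$ be holomorphic near $B+\mathrm iB$ and real on $B$, with*
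$$|\nabla\Phi(0)|\le\epsilon\tau,\qquad\|\nabla^2\Phi-\delta I\|\le\epsilon\ \text{ on }B+\mathrm iB.$$
*If $a\tau^2\ge1/\epsilon$, then $\int_Be^{a\Phi(\mathrm it)}dt>0$.*

*Proof.* The integral is real because $\Phi(-\mathrm it)=\overline{\Phi(\mathrm it)}$. Take $\epsilon\le\delta/8$, and let $x$ minimize $\Phi$ on $B$. Then
$$0\ge\Phi(x)-\Phi(0)\ge-\epsilon\tau|x|+\delta|x|^2/4,$$
so $|x|\le\tau/2$. Hence $\nabla\Phi(x)=0$, and on $B+\mathrm iB$,
$$\Phi(w)-\Phi(x)=\tfrac\delta2(w-x)\cdot(w-x)+e(w),\qquad|e(w)|\le\tfrac\epsilon2|w-x|^2 .$$

Use Cauchy's theorem, one coordinate at a time, to move the domain of integration from $\mathrm iB$ to $x+\mathrm iB$. The connecting pieces have total measure at most $d(2\tau)^d$. On them $|\mathrm{Re}\,w-x|\le\tau/2$ and $|\mathrm{Im}\,w|\ge\tau$, so
$$\mathrm{Re}\,\Phi(w)-\Phi(x)\le(\delta+\epsilon)\tau^2/8-(\delta-\epsilon)\tau^2/2\le-\delta\tau^2/4.$$
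Therefore
$$a^{d/2}e^{-a\Phi(x)}\int_Be^{a\Phi(\mathrm it)}dt=\int_{\sqrt aB}e^{-\delta|t|^2/2+\tilde e(t)}dt+O\big((a\tau^2)^{d/2}e^{-\delta a\tau^2/4}\big),$$
where $|\tilde e(t)|\le\epsilon|t|^2/2$. As $\epsilon\to0$ with $a\tau^2\ge1/\epsilon$, the right side tends uniformly to $\int_{\mathbb R^d}e^{-\delta|t|^2/2}dt>0$. ∎

The second lemma concerns likelihood ratios at complex parameters. Let $0<\rho\le r$ and $n>0$, and consider the following random functions of $z\in\mathbb C^d$, $|z|\le r$.

**(G)** For $x\sim\mathcal N(u,I/n)$, with $v(z)=z$ or $v(z)=\int\phi\log(1+z\cdot\phi)$, let
$$E_z=\exp\{n\,v(z)\cdot(x-u)-n\,v(z)\cdot v(z)/2\}.$$

**(P)** For $x\sim\mathrm{PP}(n(1+g))$ and $\|g\|_\infty\le\rho$, with $q(s)=1+s$ or $q(s)=e^s$, let
$$E_z=\exp\Big\{-n\int(1+g)\big(q(z\cdot\phi)-1\big)\Big\}\prod_{\theta\in x}q(z\cdot\phi(\theta)).$$

For small $r$, in both cases $\mathbb EE_z=1$, and $E_z$ has a holomorphic logarithm that is real for real $z$.

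**Lemma 2.** *There are $r_0,c,C>0$, depending only on $p,\ell$, such that the following holds for $r\le r_0$. In both cases there is an event $G$, not depending on $z$, with:*

1. *$\mathbb E|E_z|\le\exp\{(1+Cr)\,n|\mathrm{Im}\,z|^2/2\}$ for $|z|\le r$;*
2. *$\mathbb E[|E_z|\mathbf 1_{G^c}]\le Ce^{-c\rho^2n}\,\mathbb E|E_z|$ for $|z|\le\rho$;*
3. *on $G$, $|\nabla\log E_z|\le C\rho n$ for $|z|\le\rho$, and $\|\nabla^2\log E_z+nI\|\le Crn$ for $|z|\le r$.*

*Proof.* In case (G), $v(0)=0$, $Dv(z)=I+O(r)$, and $D^2v$ is bounded. We have $\mathbb E|E_z|=e^{n|\mathrm{Im}\,v(z)|^2/2}$ and
$$|\mathrm{Im}\,v(s+\mathrm it)|\le|v(s+\mathrm it)-v(s)|\le(1+Cr)|t|,$$
which gives part 1. Weighting the law of $x$ by $|E_z|/\mathbb E|E_z|$ gives $\mathcal N(u+\mathrm{Re}\,v(z),I/n)$. Since $|v(z)|\le2\rho$ for $|z|\le\rho$, part 2 holds with $G=\{|x-u|\le3\rho\}$. Part 3 follows from
$$\nabla\log E_z=nDv^{\mathsf T}(x-u-v),\qquad\nabla^2\log E_z=-nDv^{\mathsf T}Dv+n(x-u-v)\cdot D^2v.$$

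In case (P), write $q$ for $q(z\cdot\phi)$, and similarly for its derivatives. Let $t=\mathrm{Im}\,z$. Then $\mathbb E|E_z|=\exp\{n\int(1+g)(|q|-\mathrm{Re}\,q)\}$ and
$$|q|-\mathrm{Re}\,q\le\frac{(\mathrm{Im}\,q)^2}{2\,\mathrm{Re}\,q}\le(1+Cr)\frac{(t\cdot\phi)^2}2 .$$
Orthonormality gives part 1. The weighted law is $\mathrm{PP}(n(1+g)|q|)$, whose intensity is $n(1+O(\rho))$ for $|z|\le\rho$. Take
$$G=\Big\{\Big\|n^{-1}\sum_{\theta\in x}\phi(\theta)\phi(\theta)^{\mathsf T}-I\Big\|\le C'\rho\Big\}$$
with $C'$ large. Bernstein's inequality for Poisson sums gives part 2.

Since $\phi_1=1$, on $G$ there are $O(n)$ points and $\sum_{\theta\in x}\phi(\theta)=n\int\phi+O(\rho n)$. Also $q(0)=q'(0)=1$. On the respective ranges of $z$ we obtain
$$\nabla\log E_z=\sum_{\theta\in x}\frac{q'}q\phi-n\int(1+g)q'\phi=O(\rho n),$$
$$\nabla^2\log E_z=\sum_{\theta\in x}\Big(\frac{q''}q-\frac{q'^2}{q^2}\Big)\phi\phi^{\mathsf T}-n\int(1+g)q''\phi\phi^{\mathsf T}=-nI+O(rn).\qquad∎$$

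**Proof of Proposition 1.** Let $P$ be the law of the input. In part (a), put $u=\int\phi g$, so that $|u|\le\eta$ and $u\cdot\phi=\Pi g$. In both parts:

- under $P$, the function $e^{-au\cdot z}M_z$ is of type (G) or (P) with $n=a$;
- under $\nu$, the function $Q_z$ is of type (G) or (P) with $n=b$;
- the desired output law is $Q_u\,d\nu$.

We choose small constants in the order $r,\rho,\eta$, with $\tau=r/(3\sqrt d)$, $\rho\le\tau$ and $\eta\le\rho/4$. Call a quantity *negligible* if it is at most $Ce^{-ca}$. We may assume $a$ is large. Let $\|\cdot\|_1$ be the norm of $L^1(P\otimes\nu)$.

*Envelope.* For $z=s+\mathrm it\in\mathcal D$ and $r$ small, part 1 of Lemma 2 gives
$$\|M_{\bar z}Q_z\|_1e^{-a|z|^2}\le e^{au\cdot s+(1+Cr)(a+b)|t|^2/2-a|z|^2}\le e^{a\eta^2/2-\delta a|z|^2/4}.\tag{3}$$
Here we used $(a+b)/2=(1-\delta/2)a$ and $u\cdot s\le(\eta^2+|s|^2)/2$. Any part of $\mathcal D$ outside $\{|z|\le\rho/2\}$ therefore contributes at most $Ce^{a\eta^2/2-\delta a\rho^2/32}$ in norm to (1). This is negligible for small $\eta$.

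*Mean.* The ball $\{|z-u|\le3\rho/4\}$ lies in $\mathcal D$ and contains $\{|z|\le\rho/2\}$. We have $\int M_{\bar z}\,dP=e^{au\cdot\bar z}$. With $z=u+w$, also $u\cdot\bar z-|z|^2=-u\cdot w-|w|^2$. By the mean value property of holomorphic functions, this ball contributes
$$\int_{|w|\le3\rho/4}e^{-au\cdot w}Q_{u+w}\,\omega(dw)=\omega(|w|\le3\rho/4)\,Q_u$$
to $\int\kappa\,dP$. Hence $\|\int\kappa\,dP-Q_u\|_1$ is negligible.

*Mass.* We have $\int Q_z\,d\nu=1$ and $M_0=1$. By the mean value property again, the ball $\{|z|\le\rho\}$ contributes $\omega(|z|\le\rho)$ to $\int\kappa\,d\nu$. Hence $\|\int\kappa\,d\nu-1\|_1$ is negligible.

*Sign.* Let $G_1$ and $G_2$ be the events of Lemma 2 for the input and the output. Fix $(x,y)\in G_1\times G_2$ and a real $s$ with $|s|\le\rho$. Put
$$\Phi(w)=a^{-1}\{\log M_{s-w}(x)+\log Q_{s+w}(y)\}+w\cdot w .$$
For $w\in B+\mathrm iB$ we have $|s\pm w|<r$. Part 3 of Lemma 2 gives $|\nabla\Phi(0)|\le C\rho$ and
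$$\nabla^2\Phi=-I-(1-\delta)I+2I+O(r)=\delta I+O(r).$$
So Lemma 1 applies if $r$, and then $\rho/\tau$, are small enough. The integral over $t$ in (1) is a positive multiple of $\int_Be^{a\Phi(\mathrm it)}dt$. Thus $\kappa>0$ on $G_1\times G_2$.

On the complement of $G_1\times G_2$, part 2 of Lemma 2 and (3) bound the norm of the contribution of $\{|z|\le\rho\}$ by $Ce^{-c\rho^2b+a\eta^2/2}$. The rest of $\mathcal D$ was bounded above. Hence $\|\kappa^-\|_1$ is negligible for small $\eta$.

Finally, let $\tilde\kappa$ be the normalized kernel that is actually used. Then
$$\|\tilde\kappa-\kappa\|_1\le\Big\|\int\kappa^+d\nu-1\Big\|_1+\|\kappa^-\|_1\le\Big\|\int\kappa\,d\nu-1\Big\|_1+2\|\kappa^-\|_1 .$$
The output density $\int\tilde\kappa\,dP$ is therefore at negligible distance from $Q_u$. ∎

## Appendix B: Proof of Theorem 1

Constants here depend only on $p,\beta,L,\ell,\delta$. Put $\Delta=m(m\log^2N/N)^{\beta/p}$. We may assume that $\Delta$ is below a small constant, since otherwise the bound is trivial. Then $J$ and $N$ are large, $mJ^{-\beta}\le2^\beta\Delta$, and $N/K\ge m\log^2N$.

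*Approximation.* On each block put $\mu_i=\int\phi\log\Pi f_i$ and $\mu=\sum_i\mu_i$. Let $V$ be the function on $\Omega$ that equals $\mu\cdot\phi$ on each block. The projection $\Pi$ is bounded in the supremum norm and fixes polynomials of degree at most $\ell$. Taylor's theorem therefore gives $\|\Pi g-g\|_\infty\le C\|g\|_\beta J^{-\beta}$ on each block. Applying this to $f_i\ge e^{-L}$ and to $\log f_i$, we get $\|V-\sum_i\log f_i\|_\infty\le C\Delta$.

The density $\tilde f=e^V/\int e^V$ thus satisfies $\|\log(\tilde f/f_*)\|_\infty\le C\Delta$. In particular $(1-\delta)\tilde f\le f_*$. Squared Hellinger distance is subadditive over products, so
$$\mathrm{TV}(\tilde f^{\otimes k},f_*^{\otimes k})\le C\sqrt k\,\Delta.\tag{4}$$

*Encoding.* At a total variation cost of $me^{-cN}$, we may treat the pilot and working samples as independent processes $\mathrm{PP}(\delta Nf_i)$ and $\mathrm{PP}(nf_i)$. Each pilot count has mean at least $c\log^2N$. On a block, $\log f_i$ varies by at most $CJ^{-\min(\beta,1)}$. So, except with probability $CmKe^{-c\log^2N}$, the functions $g_i=f_i/\hat f_i-1$ satisfy $\|g_i\|_\infty\le\min(\eta,\delta)$ on all blocks. Condition on such pilot samples. Then $a_i\ge cm\log^2N$ and $a\ge c\log^2N$.

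The rescaled working points in a block form a $\mathrm{PP}(a_i(1+g_i))$, independently over blocks and machines. Also $\log\Pi f_i=\log\hat f_i+\log(1+\Pi g_i)$ and $\int\phi=e_1$. By Proposition 1(a), at a cost of $CmKe^{-c\log^2N}$ we may replace all the $W_i$ by independent vectors with laws $\mathcal N(\mu_i,I/((1-\delta)a_i))$. Then $W\sim\mathcal N(\mu,I/a)$.

*Decoding.* The vectors $W'$ and $W''$ are independent, with laws $\mathcal N(\mu,I/(\delta a))$ and $\mathcal N(\mu,I/((1-\delta)a))$. Except with probability $CKe^{-c\log^2N}$, all blocks satisfy
$$|W'-\mu|\le\eta,\qquad\|(W'-\mu)\cdot\phi\|_\infty\le\delta.$$
Condition on such $W'$, which also fixes $\gamma$. By Proposition 1(b), at a cost of $CKe^{-c\log^2N}$ we may replace the decoded points by independent processes $\mathrm{PP}(b_*e^{(\mu-W')\cdot\phi})$. After thinning and undoing the rescaling, the pooled points form a $\mathrm{PP}(K\gamma e^V)$ on $\Omega$. Given their number, they are independent draws from $\tilde f$.

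*Counting.* Since $\hat f_i\ge(1-\delta)f_i$, at each point $\theta$ of a block we have
$$Kb_*=\frac{(1-\delta)^3n}{\sum_i1/\hat f_i}\ge\frac{(1-\delta)^4n}{H(\theta)}.$$
Also $e^{-W'\cdot\phi}\ge(1-\delta)e^{-V}$. Evaluating at the point where the minimum $\gamma$ is attained gives
$$K\gamma\int e^V\ge\frac{(1-\delta)^5n}{\tilde f(\theta)H(\theta)}\ge\frac{(1-\delta)^6n}{S(\theta)}\ge(1-8\delta)NR(f).$$
By the Poisson lower tail bound, there are fewer than $k$ points with probability at most $e^{-\delta^2NR(f)/2}$.

The other costs sum to at most $CNe^{-c\log^2N}\le C\Delta$. Adding (4) proves the theorem. ∎

## Appendix C: Proof of Theorem 2 and Proposition 2

**Proof of Theorem 2.** We construct $M$ perturbations that can be told apart from $k$ exact draws but not from the subset draws. The second step is Wolfowitz's strong converse argument [17]. Fix a large $M$ and put $\lambda^2=2(1+\delta/2)\log M$.

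In the given cube, place $3M$ disjointly supported translates of a fixed smooth bump, scaled to a width proportional to $w$. From the $j$-th triple choose a nonzero linear combination $v_j$ with $\int v_j=\int Sv_j=0$. Put $\psi_j=Hv_j$, and scale $v_j$ so that $k\int f_*\psi_j^2=\lambda^2$. Then $\int f_*\psi_j=0$. Since $kS\ge(1+\delta)N$ on the cube,
$$I_j:=N\int Hv_j^2=N\int\frac{f_*\psi_j^2}{S}\le\frac{\lambda^2}{1+\delta}.\tag{5}$$
As $H\asymp m$, this gives $\|v_j\|_\infty^2\le C_M/(mNw^p)$. The hypotheses on $w$ now imply
$$\|\psi_j\|_\infty\to0,\qquad\|v_j\|_\beta\le C_Mw^{-\beta}\|v_j\|_\infty\to0.$$
In particular $k\to\infty$. For large $N$, the tuple $f^{[j]}=(f_1+v_j,\dots,f_m+v_j)$ lies in the neighborhood in the theorem.

*Exact draws identify $j$.* We have $\prod_i(1+v_j/f_i)=1+\psi_j+O(\psi_j^2)$, so
$$f_*^{[j]}=\frac{f_*\,(1+\psi_j+O(\psi_j^2))}{1+O(\lambda^2/k)}.$$
Put $T_l=\lambda^{-1}\sum_{s\le k}\psi_l(Y_s)$. The $\psi_l$ have disjoint supports and tend to zero uniformly. Under $(f_*^{[j]})^{\otimes k}$, Lindeberg's theorem therefore gives $(T_1,\dots,T_M)\Rightarrow\mathcal N(\lambda e_j,I)$.

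Let $B_j$ be the event that $T_j$ is the strict maximum. These events are disjoint. The probability of $B_j$ under $(f_*^{[j]})^{\otimes k}$ tends to a limit $q_M$. Since $\lambda/\sqrt{2\log M}$ is a constant greater than one, $q_M\to1$ as $M\to\infty$.

*Subset draws do not.* Let $P_j$ and $P_0$ be the joint laws of the rule's input and output under $f^{[j]}$ and $f$. Let $\Lambda_j=\log(dP_j/dP_0)$, a sum of $mN$ independent terms. Under $P_j$, Taylor expansion shows that its mean is $(1+o(1))I_j/2$ and its variance is at most $(1+o(1))I_j$.

By (5), $I_j/2\le\vartheta\log M$ with $\vartheta=(1+\delta/2)/(1+\delta)<1$. Take $t=\frac{1+\vartheta}2\log M$. We have $P_j(B_j)\le P_j(\Lambda_j>t)+e^tP_0(B_j)$. Chebyshev's inequality gives
$$\limsup_{N\to\infty}\frac1M\sum_jP_j(B_j)\le\frac{C_\delta}{\log M}+M^{-(1-\vartheta)/2}.$$
Hence $\liminf_N\max_j\mathcal E(f^{[j]})$ is at least $q_M$ minus this bound. Let $M\to\infty$.

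For the last assertion, put $\beta_1=\min(\beta,1)$ and take a cube of side $w=cm^{-1/\beta_1}$ containing a maximizer of $S$. On it, each $\log(f_*/f_i)$ varies by at most $Cmw^{\beta_1}$. For small $c$, this gives $S\ge\frac{1+\delta}{1+2\delta}\max S$ on the cube. The stated growth condition is $mNw^{p+2\beta}\to\infty$. It implies $Nw^p/m\to\infty$ because $\beta\ge\beta_1$. ∎

**Proof of Proposition 2.** Choose a smooth $v\ne0$ with $\int v=\int Sv=0$, and let $f_i'=f_i+v/\sqrt N$. Suppose that $\mathcal E(f)$ and $\mathcal E(f')$ both tend to zero along a subsequence.

Let $B_1$ and $B_2$ be the events that $\sum(Hv)(Y_s)>0$, with the sum taken over the first and the second group of $\lfloor rN/2\rfloor$ outputs respectively. By the central limit theorem, $P(B_1)\to q$ and $P(B_1\cap B_2)\to q^2$. Here $q=1/2$ under $f$ and $q>1/2$ under $f'$.

By conditional independence, these two probabilities are the first two moments of the statistic $\hat q=P(B_1\mid\hat f)$. So $\hat q\to q$ in probability in both cases. But the input laws under $f'$ have bounded $\chi^2$ divergence from those under $f$, and so are contiguous to them. The two limits must therefore agree, a contradiction. ∎

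## Appendix D: Proof of Theorem 3

Fix a smooth $\psi$, compactly supported in the open unit cube and odd about its center, with $|\psi|\le1$ and $\int\psi^2\ge0.9$. Let $C_1$ be a large constant and $c_1$ a small one. Divide $\Omega$ into $K$ congruent blocks with $C_1K_0\le K\le2^pC_1K_0$, and place a rescaled copy of $\psi$ on each. Note that $K_0\ge N/m\ge k$.

Draw independent uniform signs $\sigma_A$, one for each block $A$. For every $i$, set
$$f_i=1+t\sigma_A\psi\ \text{ on }A,\qquad t=c_1\min\{K^{-\beta/p},(m\sqrt k)^{-1}\}.$$
For small $c_1$ we have $f\in\mathcal F_m$. Since $mt\le c_1$, also $R(f)\ge1/(2m)$.

Call a block *occupied* if it contains an output, and let $Y_A$ be its first output. Put
$$T=\sum_{A\text{ occupied}}\sigma_A\psi(Y_A),\qquad h=c_1/\sqrt k.$$
We compare $\mathbb E\sin(hT)$ under exact sampling and under the rule.

*Exact sampling.* By oddness of $\psi$, every block has $f_*$-mass $1/K$. The number $k'$ of occupied blocks thus has mean at least $k-k^2/K\ge0.99k$. Given the signs and the block labels of the outputs, the summands of $T$ are independent and identically distributed. Their characteristic function at $h$ is
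$$\chi=\frac{\int e^{\mathrm ih\psi}(1+t\psi)^m}{\int(1+t\psi)^m}.$$
By oddness, $\mathrm{Im}\,\chi=(1+O(c_1))\,hmt\int\psi^2$. Also $1-h^2/2\le\mathrm{Re}\,\chi\le1$. Hence $|\chi|^{k'}\ge1-c_1^2/2$ and $0\le k'\arg\chi\le2c_1^2$. It follows that $\mathrm{Im}(\chi^{k'})=(1+O(c_1))\,k'hmt\int\psi^2$, and so
$$\mathbb E\sin(hT)\ge0.85\,khmt.\tag{6}$$

*The rule.* Put $t'=\operatorname{artanh}t\le1.01t$. Let $D_A$ be the sum of $\operatorname{artanh}(t\psi(\theta))/t'$ over all input points $\theta$ in $A$. Given the inputs and outputs, the signs are independent with means $\mu_A=\tanh(t'D_A)$. The conditional mean of $e^{\mathrm ihT}$ is
$$\prod_{A\text{ occupied}}\{\cos(h\psi(Y_A))+\mathrm i\mu_A\sin(h\psi(Y_A))\}.$$
Every factor has modulus at most one. So this product differs from the real product of the cosines by at most $h\sum_{A\text{ occupied}}|\mu_A|$. Consequently
$$\mathbb E\sin(hT)\le1.01\,ht\,(0.7mk+\Sigma),\qquad\Sigma=\sum_A\mathbb E(|D_A|-0.7m)_+ .\tag{7}$$

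We claim that $\Sigma\le0.05mk$. Put $\lambda=mN/K\le m^2/C_1$. Given the signs, $D_A$ is a sum of $mN$ independent terms in $[-1,1]$. Each is nonzero with probability at most $1/K$ and has mean at most $t/K$ in absolute value. The conditional mean of $D_A$ is thus at most $t\lambda\le\min(\sqrt\lambda,\,0.1m)$ in absolute value.

*Case $K_0=N^2/(m^2k)$.* Let $n_A$ be the number of inputs in $A$. Since $0.7m>1$,
$$(|D_A|-0.7m)_+\le Cm^{-3}D_A^4\,\mathbf 1\{n_A\ge2\}.$$
If $\lambda\ge1$, then $\mathbb ED_A^4\le C\lambda^2$. If $\lambda<1$, then $\mathbb E[n_A^4\mathbf 1\{n_A\ge2\}]\le C\lambda^2$, because $P(n_A=j)\le\lambda^j/j!$. In either case
$$\Sigma\le CK\lambda^2/m^3=CN^2/(Km)\le Cmk/C_1,$$
which proves the claim for large $C_1$.

*Case $m\ge\log N$ and $K_0=(N/m)\log N$.* Now $\lambda\le m^2/(C_1\log N)$. Take $s=5\log N/m\le5$. For large $C_1$,
$$\mathbb Ee^{\pm sD_A}\le e^{0.1sm+Cs^2\lambda}\le e^{0.2sm}.$$
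Using $x_+\le e^{sx}/s$, we get $\Sigma\le(2K/s)e^{-0.5sm}\le2^pC_1N^{-3/2}$. This proves the claim for $N\ge N_0$.

By the claim, (7) is at most $0.76\,khmt$. For each choice of signs, $\sin(hT)$ is a function of the output bounded by one. Comparing with (6) gives
$$2\max_\sigma\mathcal E(f)\ge0.09\,khmt=0.09\,c_1\,m\sqrt k\,t,$$
which is the stated bound. ∎

## Appendix E: Proof of Theorem 4

Each $\log f_i$ is the sum of a function of uniformly bounded Hölder norm and a normalizing constant, which is then also bounded. So $f\in\mathcal F_m$ for some fixed $L$.

Since $\pi^{1/m}=1+O(1/m)$ uniformly,
$$\frac{H(\theta)}m=\big(1+O(1/m)\big)\,\frac1m\sum_{i=1}^m\frac{\int_\Omega\mathsf p(X^{(i)}\mid\theta')\,d\theta'}{\mathsf p(X^{(i)}\mid\theta)} .$$
The summands are uniformly bounded and equicontinuous in $\theta$. By the strong law of large numbers, almost surely $H/m$ converges uniformly to a continuous function $\bar H$, and
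$$\bar H(\theta_0)=\int\!\!\int_\Omega\mathsf p(x\mid\theta')\,d\theta'\,dx=1.$$

In the same way, $m^{-1}\log\{f_*(\theta)/f_*(\theta_0)\}$ converges uniformly to $-D_{KL}(\mathsf p(\cdot\mid\theta_0)\,\|\,\mathsf p(\cdot\mid\theta))$. This limit is continuous, and by identifiability it is negative for $\theta\ne\theta_0$. So $f_*/\|f_*\|_\infty\to0$ uniformly outside every neighborhood of $\theta_0$. It follows that
$$\frac1{m\|f_*\|_\infty R(f)}=\max_\theta\frac{f_*(\theta)}{\|f_*\|_\infty}\cdot\frac{H(\theta)}m\longrightarrow\bar H(\theta_0)=1.\qquad∎$$
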